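# Power limits of knockoff filters for graphical designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Rigollet describe the consistency of knockoff filters for Gaussian predictors by a functional of the covariance matrix, the effective signal deficiency (ESD). They also show that Gaussian conditional independence (CI) knockoffs exist on trees. We determine how far these results extend to general graphical models.

A CI knockoff that resamples variable $j$ with probability $a_j$ exists for every model on a graph $G$ if and only if $a$ lies in the stable set polytope of $G$. Consider a linear model with Gaussian noise, a constant fraction of coefficients bounded away from zero, and $n/p$ a large constant. There, the worst-case consistency of the best exact knockoff filter is characterized by the chromatic number of $G$ after $o(p)$ vertices are deleted. Up to a logarithm, the obstruction occurs even for uncorrelated predictors with Gaussian marginals.

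Small alphabets allow one to beat coloring. On a triangle-free graph of degree at most $d$, with at most $N$ values per variable, a new exact mechanism resamples at an average rate of order $1/\sqrt{d\log N}$, whatever the interactions. For bounded $N$ this order is optimal, already for an Ising antiferromagnet on graphs of large girth.

## 1. Introduction

Knockoff filters control false discoveries in variable selection, provided that the law of the predictors is known. That law is often specified by a sparse graphical model. This paper asks what the graph guarantees about power.

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, stacked as $(\mathbf X,\mathbf Y)$, where
$$Y=X^\top\theta+\xi,\qquad \xi\sim\mathcal N(0,n\sigma^2)\ \text{independent of }X .$$
The scaling is that of Liu and Rigollet [LR19], but $X$ need not be Gaussian. The false discovery rate $\mathsf{FDR}$ is the expected fraction of selected indices with $\theta_j=0$. The power $\mathsf{PWR}$ is the expected fraction of the support of $\theta$ that is selected. A procedure is *consistent* if $\mathsf{FDR}+1-\mathsf{PWR}\to0$.

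A *knockoff* [BC15, CFJL18] is a vector $\tilde X$, independent of $Y$ given $X$, such that swapping any $X_j$ with $\tilde X_j$ preserves the law of $(X,\tilde X)$. Throughout, knockoffs are exact and are drawn independently for each row.

A *knockoff filter* computes statistics $\Delta_1,\dots,\Delta_p$ from $(\mathbf X,\tilde{\mathbf X},\mathbf Y)$. Swapping the $j$th pair of columns must negate $\Delta_j$ and preserve the other statistics. At level $q\in(0,1)$ the filter selects $\{j:\Delta_j\ge T\}$, where $T$ is the smallest nonzero $t\in\{|\Delta_1|,\dots,|\Delta_p|\}$ with
$$1+\#\{j:\Delta_j\le-t\}\le q\,\#\{j:\Delta_j\ge t\}.$$
If there is no such $t$, nothing is selected. This guarantees $\mathsf{FDR}\le q$ [CFJL18, Theorem 3.4]. Our negative results also hold when the term $1$ is omitted.

For $X\sim\mathcal N(0,\Sigma)$, [LR19] relates consistency to the diagonal of the precision matrix of $(X,\tilde X)$, under a distributional limit assumption. That paper also introduces *CI knockoffs*, for which $X_j$ and $\tilde X_j$ are independent given the remaining predictors. It proves that they exist when the graph is a tree or $\Sigma^{-1}$ is diagonally dominant, and interprets both conditions as sparsity. Two questions remain: which property of the graph matters, and whether $\Sigma$ still predicts power outside the Gaussian family.

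**Our contribution.** Let $v$ measure the variability of each predictor given the others (Definition 1). When $n/p$ is a large constant, thresholded least squares is consistent as soon as $v\to\infty$. We show that knockoffs need, in the worst case on a given graph, that $v$ and $p$ dominate its chromatic number after $o(p)$ vertices are deleted. This condition is also sufficient. The lower bound comes from an explicit model, available on every graph, in which no knockoff can change two adjacent variables.

On triangle-free graphs of degree $d$, the worst-case threshold is therefore $v\asymp d/\log d$. We show that it drops to $v\asymp\sqrt d$ for bounded alphabets. This requires a mechanism that changes many adjacent variables at once, remains exact, and makes no assumption on the strength of the interactions.

**Notation.** Graphs have vertex set $[p]$, and $\partial j$ is the set of neighbors of $j$. We write $\operatorname{ind}(G)$, $\chi(G)$ and $\chi_f(G)$ for the independence, chromatic and fractional chromatic numbers. The *stable set polytope* $\mathrm{STAB}(G)$ is the convex hull of the indicators of independent sets. The vector $X_{\neg j}$ is $X$ without its $j$th coordinate. For $\alpha\in(0,1)$, the set $\Theta_\alpha$ consists of all $\theta$ with $\|\theta\|_0\ge\alpha p$ and $|\theta_j|\ge1$ on the support. Constants $C$ depend only on their subscripts and are not optimized.

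## 2. Existing work

When second moments exist, every knockoff satisfies
$$\operatorname{diag}(s)\preceq2\Sigma,\qquad s_j=\tfrac12\mathbb E(X_j-\tilde X_j)^2. \tag{1}$$
The earlier power bounds known to us that cover all choices of knockoffs rest on this constraint. Li and Fithian [LF21] use its fixed-design version to bound the power of every fixed-X filter. Liu [Liu24] gives a Gaussian design for which oracle thresholding is consistent but no choice of $s$ makes the knockoff filter consistent. In a different direction, Spector and Janson [SJ22] show that particular choices of $s$ can be powerless. Proposition 9 below has $\Sigma=vI$, where (1) causes no loss.

For non-Gaussian models, samplers are available for Markov chains and hidden Markov models [SSC19], for conditionally independent variables [BDLPR21], and for general graphical models [BCJW21]. The lower bounds of [BCJW21] concern computation, whereas ours allow unlimited computation.

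Resampling an independent set given its complement, with different sets on different rows, is the blocking and data-splitting device of Huang and Janson [HJ20]; see also [BCJW21]. That construction is not new here. We prove that it is optimal in the worst case on every graph, and that it can be improved for small alphabets. The improvement uses auxiliary variables in the manner of Edwards and Sokal [ES88].

## 3. Overview of the main results

A *design on $G$* is a law $\mu$ for $X$ whose density, with respect to some product of $\sigma$-finite measures, is a product of nonnegative functions of the cliques of $G$. Let $\mu_j(\cdot\mid X)$ be the law of $X_j$ given $X_{\neg j}$. Given $X$, draw
$$X_j'\sim\mu_j(\cdot\mid X)\quad\text{independently for }j\in[p].$$
The vector $X'$ is usually not a knockoff.

**Definition 1 (Spread).** A design is *$(v,\kappa)$-spread*, where $v,\kappa>0$, if $\mathbb P[(X_j-X_j')^2\ge v]\ge\kappa$ for every $j$.

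A Gaussian design with all $(\Sigma^{-1})_{jj}\le1/v$ is $(v,1/3)$-spread. Conversely, a $(v,\kappa)$-spread design with finite variances has $(\Sigma^{-1})_{jj}\le2/(\kappa v)$. Thus $1/v$ plays the role of the Lasso ESD of [LR19].

**Definition 2 (Lazy CI knockoff).** A knockoff is a *lazy CI knockoff with rates* $a\in[0,1]^p$ if, for every $j$, the law of $\tilde X_j$ given $X$ is $a_j\mu_j(\cdot\mid X)+(1-a_j)\delta_{X_j}$.

CI knockoffs are the case $a=\mathbf 1$.

**Definition 3 (ESD of a graph).** Set
$$\mathsf{ESD}(G,v)=\inf\big\{\epsilon>0:\ \chi(G-S)\le\epsilon\,(v\wedge p)\ \text{for some }S\subset[p]\text{ with }|S|\le\epsilon p\big\}.$$

In the following summary, $\alpha,\sigma,\kappa$ are fixed, $\theta\in\Theta_\alpha$, and $n/p$ tends to a large constant depending on $\kappa$. The negative statements take $\kappa$ below an absolute constant and nonzero coefficients of modulus one.

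**General graphs.** A consistent filter exists for every sequence of $(v,\kappa)$-spread designs if and only if $\mathsf{ESD}(G,v)\to0$ (Theorem 8).

**Trees.** CI knockoffs may fail to exist, even on one edge. Lazy CI knockoffs with rate $1/2$ always exist, and $v\to\infty$ suffices for consistency.

**Triangle-free graphs of degree at most $d$.** The condition $v\gg d/\log d$ suffices. If $v\ll d/\log d$, every filter at a fixed level can have vanishing power, even on graphs of large girth.

**The same graphs with bounded alphabets.** Both statements hold with $\sqrt d$ in place of $d/\log d$ (Section 7).

## 4. Baseline: thresholded least squares

Below, $\delta_0=\delta_0(\kappa)$ is a sufficiently large constant, specified in Appendix B. Least squares always means the solution of minimum norm.

**Proposition 4.** Let the design be $(v,\kappa)$-spread, $n\ge\delta_0p$ and $\theta\in\Theta_\alpha$. Selecting the indices whose least squares coefficient has modulus at least $1/2$ gives
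$$\mathsf{FDR}+1-\mathsf{PWR}\le\frac{C_\kappa}{\alpha}\Big(\frac1p+\frac{\sigma^2}{v}\Big).$$

The graph plays no role here. Any further requirement on $v$ is a cost of using knockoffs.

## 5. Results for general knockoff mechanisms

The *least squares filter* regresses $\mathbf Y$ on $[\mathbf X,\tilde{\mathbf X}]$ and uses $\Delta_j=|\hat\theta_j|-|\hat\theta_{j+p}|$. Our first tool bounds its power when a few knockoffs together move most variables. It needs neither moments nor a distributional limit.

**Theorem 5.** Let the design be $(v,\kappa)$-spread, $n\ge\delta_0p$ and $1\le K\le p$. Suppose that disjoint sets $V_1,\dots,V_K$ cover all but $\epsilon p$ indices. Suppose also that for each $c$ some knockoff $\tilde X^c$ satisfies
$$\mathbb P[(X_j-\tilde X^c_j)^2\ge v]\ge\kappa/2\qquad\text{for all }j\in V_c .$$
Then there is a knockoff whose least squares filter satisfies, for all $q$ and all $\theta\in\Theta_\alpha$,
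$$1-\mathsf{PWR}\le\frac{C_\kappa}{q\alpha}\Big(\epsilon+\frac Kp+\frac{K\sigma^2}{v}\Big).$$

The second tool applies to every statistic, in the spirit of the fixed-design bounds of [LF21].

**Proposition 6.** For any design, knockoff and statistic, the expected number of selections at level $q$ is at most
$$C_q\Big(1+\sigma^{-2}\sum_j\theta_j^2\,\mathbb E(X_j-\tilde X_j)^2\Big).$$

In particular, for $\theta\in\Theta_\alpha$ with entries in $\{0,\pm1\}$,
$$\mathsf{PWR}\le\frac{C_q}{\alpha p}\Big(1+\sigma^{-2}\,\mathbb E\|X-\tilde X\|_2^2\Big). \tag{2}$$
This holds even if the mechanism and the statistic are chosen with knowledge of $\theta$.

## 6. Conditional independence knockoffs and the ESD of a graph

Fix a prime $r$, and let $U_1,\dots,U_p$ be independent and uniform on $\mathbb F_r$. Independently for each edge $jk$, draw $(W_{jk},W_{kj})\in\mathbb F_r^2$ uniformly subject to
$$W_{jk}+W_{kj}=U_jU_k. \tag{3}$$
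This is point–line incidence in an affine plane. For $r=2$ it is also the Popescu–Rohrlich correlation [PR94].

Write $W_j=(W_{jk})_{k\in\partial j}$, and call $(U_j,W_j)$ the *label* of $j$. Identify $\mathbb F_r$ with $\{0,\dots,r-1\}$ and choose injections $\iota_j:\mathbb F_r^{\partial j}\to[0,1]$. The *incidence design* is
$$X_j=\sqrt v\,\big(2U_j+\iota_j(W_j)\big).$$

**Theorem 7.** Let $G$ be any graph.

1. The incidence design is a design on $G$. For each of its knockoffs, $\{j:\tilde X_j\ne X_j\}$ is almost surely an independent set. When $r=2$, the design is $(v,1/2)$-spread, and $X_j$ takes $2^{1+|\partial j|}$ values in $[0,3\sqrt v]$.
2. Every design on $G$ has a lazy CI knockoff with rates $a$ if and only if $a\in\mathrm{STAB}(G)$. In particular, the largest common rate is $1/\chi_f(G)$.

The hard constraints are not essential. Add a small positive number to the indicator of (3) in each edge factor. Limits of knockoff laws on a finite set are knockoff laws. Hence, for a small enough perturbation, every knockoff still changes at most $\operatorname{ind}(G)+1$ variables in expectation.

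**Theorem 8.** Fix $\sigma>0$, $\alpha\in(0,1)$ and $\kappa\le1/2$, and let $n/p\to\delta\in(\delta_0,\infty)$. Let $(G_p,v_p)$ be any sequence of graphs and positive numbers.

1. If $\mathsf{ESD}(G_p,v_p)\to0$, every sequence of $(v_p,\kappa)$-spread designs on $G_p$ admits a knockoff filter that is consistent uniformly over $\Theta_\alpha$. One may use lazy CI knockoffs and least squares.
2. Otherwise, take the incidence designs with $r=2$. Let $\theta$ be the indicator of a uniformly random set of size $\lceil\alpha p\rceil$, drawn after the mechanism is fixed. Then every sequence of knockoff filters has $\liminf\mathsf{PWR}<1$, even if its statistics may depend on $\theta$.

So knockoffs match the baseline for every $v_p\to\infty$ exactly when, for each $\epsilon>0$, deleting $\epsilon p$ vertices can make the chromatic numbers of the $G_p$ bounded.

The next example shows that no functional of $\Sigma$ can detect this loss.

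**Proposition 9.** For every graph $G$ and all $v,\eta>0$, there is a $(v,1/3)$-spread design on $G$, with a Lebesgue density, such that:

1. $X_j\sim\mathcal N(0,v)$, $\mathbb E[X_j\mid X_{\neg j}]=0$ and $\operatorname{Var}(X_j\mid X_{\neg j})=v$ for all $j$, so that $\Sigma=vI$;
2. $X$ can be coupled with $Z\sim\mathcal N(0,vI)$ so that $\mathbb E\|X-Z\|_2^2\le\eta$;
3. every knockoff satisfies $\mathbb E\|X-\tilde X\|_2^2\le9v\operatorname{ind}(G)\log\big(ep/\operatorname{ind}(G)\big)$.

Let $\operatorname{ind}(G_p)=o(p)$, and let $v\to\infty$ slowly enough. Then the Gaussian design $Z$ admits a consistent filter. For $X$, bound (2) tends to zero at every fixed level.

**Hidden trees.** The positive result for trees requires the tree variables to be observed. Let $B$ be uniform on $\{b\in\{0,1\}^p:\sum_jb_j\not\equiv0\bmod3\}$, and let $X=\sqrt vB$. This is a coordinatewise function of the inhomogeneous six-state Markov chain $(B_j,\sum_{k\le j}B_k\bmod3)$. Since $\mathbb P[X_j\ne X_j']\to1/4$, it is $(v,1/5)$-spread for large $p$.

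If a knockoff changed two coordinates, the four possible swaps would produce three consecutive values of the sum. One of these is forbidden. Hence $\|X-\tilde X\|_2^2\le v$, and bound (2) vanishes whenever $v=o(p)$.

## 7. Triangle-free graphs and finite alphabets

The alphabet of the incidence design is exponential in the degree. For smaller alphabets, we can substitute $X'$ on most of a random set that is far from independent.

**Theorem 10.** Let $G$ be triangle-free with degrees at most $d$. Consider any design on $G$ in which each variable takes at most $N\ge2$ values. For every $R\subset[p]$ there is a random set $F_R\subset R$, defined jointly with $(X,X')$, such that
$$\tilde X_j=\begin{cases}X_j',&j\in R\setminus F_R,\\ X_j,&\text{otherwise}\end{cases}$$
is a knockoff. If $R$ is independent of $(X,X')$ and contains each vertex independently with probability $a$, then
$$\mathbb E|F_R|\le C\,a^2p\sqrt{d\log N}.$$

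Since $\mathbb E|R|=ap$, only a small fraction of $R$ is lost when $a$ is a small multiple of $1/\sqrt{d\log N}$. The dependence on $d$ is optimal for a standard model.

**Theorem 11.** Let $G$ be $d$-regular and vertex-transitive, and suppose that its adjacency matrix has norm at most $2\sqrt d$ on $\mathbf 1^\perp$. Let $X/\sqrt v\in\{\pm1\}^p$ have law proportional to
$$\exp\Big(-d^{-1/2}\sum_{jk\in E(G)}x_jx_k\Big).$$
This design is $(v,\kappa_0)$-spread for an absolute constant $\kappa_0>0$. Each of its knockoffs changes at most $15p/\sqrt d$ variables in expectation.

Such graphs exist with arbitrarily large girth whenever $d-1$ is a prime congruent to $1$ modulo $4$ [LPS88].

**Corollary 12.** Fix $\alpha,\sigma,\kappa$, and let $n\ge\delta_0p$. Consider $(v_p,\kappa)$-spread designs on triangle-free graphs of degree at most $d_p\in[2,p]$, with at most $N_p\in[2,\infty]$ values per variable. A knockoff filter is consistent, uniformly over $\Theta_\alpha$, provided that
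$$\frac{v_p}{\min\{d_p/\log d_p,\ \sqrt{d_p\log N_p}\}}\to\infty .$$

Conversely, for infinitely many $d$ and every $v$, there are $(v,\kappa_0)$-spread designs on $d$-regular graphs of arbitrarily large girth with the following property. For all $\theta\in\Theta_\alpha$ with entries in $\{0,\pm1\}$, every filter has
$$\mathsf{PWR}\le\frac{C_q}{\alpha}\Big(\frac1p+\frac{v}{\sigma^2s}\Big).$$
One can take $s=\sqrt d$ with $N=2$, or $s=d/\log d$ with $N=2^{d+1}$.

The worst-case threshold is thus determined up to constants for bounded $N$ and for $N\ge2^{d+1}$. A threshold of order $d/\log d$ requires $\log N\gtrsim d/\log^2d$. We do not determine the threshold for intermediate alphabets.

## Appendix A. Proof of Proposition 4

**Lemma 13.** Let $H$ be a subspace, and let $z_i=b_i+\varepsilon_ic_i$ with independent uniform signs $\varepsilon_i$. Suppose that $k\ge1$ indices satisfy $c_i^2\ge v/4$, where $k\ge2\dim H$. Then
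$$\mathbb P[\operatorname{dist}^2(z,H)\le vk/16]\le32/k.$$

*Proof.* Keep these $k$ coordinates and divide each by $c_i$. This gives
$$\operatorname{dist}^2(z,H)\ge\frac v4\|\Pi(b'+\varepsilon)\|^2,$$
where $b'$ is fixed and $\Pi$ is an orthogonal projection of rank at least $k/2$. The last squared norm has mean $m=\|\Pi b'\|^2+\operatorname{rank}\Pi\ge k/2$. Its variance is $4\|\Pi b'\|^2+2\sum_{i\ne l}\Pi_{il}^2\le4m$. Apply Chebyshev's inequality at $m/2$. ∎

Take $m\ge4p/\kappa$ independent rows of a $(v,\kappa)$-spread design, and fix $j$. Condition on the other columns and on the unordered pairs $\{X_{ij},X'_{ij}\}$. Column $j$ then has the form in Lemma 13.

Except with probability $4/(\kappa m)$, at least $\kappa m/2\ge2p$ pairs have squared gap at least $v$. Therefore
$$\mathbb P\big[\operatorname{dist}^2(\text{column }j,\ \text{span of the others})\le\kappa vm/32\big]\le\frac{68}{\kappa m}. \tag{4}$$

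Take $m=n$. Outside this event, $\hat\theta_j-\theta_j$ is conditionally centered with variance at most $32\sigma^2/(\kappa v)$. So the number $b$ of indices with $|\hat\theta_j-\theta_j|>1/4$ has mean at most $C_\kappa(1+p\sigma^2/v)$.

The false discovery proportion is at most $2b/\|\theta\|_0$, and the proportion missed is at most $b/\|\theta\|_0$. This proves the proposition. ∎

## Appendix B. Proof of Theorem 5

The next lemma combines the exchange argument for D-optimal designs with the sample compression argument of [LW86].

**Lemma 14.** Let $\mathbf X_0$ have $m>2p$ independent rows with any law $\mu$ on $\mathbb R^p$. Put $\mathcal E=\{\mathbf X_0^\top b:\|b\|_2\le1\}$. Then
$$\mathbb P[\mu(\mathcal E^c)>\eta]\le\binom m{2p}e^{-\eta(m-2p)}.$$

*Proof.* For a set $S$ of rows, define $\mathcal E_S\subset\mathcal E$ in the same way. Work in the row span of $\mathbf X_0$, and choose $S$ of size $2p$ to maximize $\det A_S$, where $A_S=\sum_{i\in S}x_ix_i^\top$.

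Add any other row $x$. Deleting one of these $2p+1$ rows multiplies the determinant by one minus its leverage. By maximality, $x$ has the smallest leverage $h$. The leverages sum to at most $p$, so $h<1/2$. Thus $x^\top A_S^{-1}x=h/(1-h)\le1$, and $x\in\mathcal E_S$.

For each fixed $S$, the probability that $\mu(\mathcal E_S^c)>\eta$ while all other rows lie in $\mathcal E_S$ is at most $(1-\eta)^{m-2p}$. Take a union bound. ∎

Choose $\delta_0\ge256/\kappa$ so that this bound, with $\eta=\kappa/8$, is at most $e^{-p}$ for all $m\ge\delta_0p/4$.

**The mechanism.** Resetting $\tilde X_j=X_j$ outside a fixed set preserves the knockoff property. So does taking mixtures.

Split the sets $V_c$ into pieces of size at most $\lceil p/K\rceil\le2p/K$. Allowing empty pieces, we obtain $2K$ of them. With probability $1/2$, a row receives type $0$ and $\tilde X=X$. Otherwise its type is a uniformly chosen piece, and we use the corresponding $\tilde X^c$, reset outside that piece.

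Put $\mathbf M=(\mathbf X+\tilde{\mathbf X})/2$ and $\mathbf D=(\mathbf X-\tilde{\mathbf X})/2$. The extended regression has mean $\mathbf M\beta+\mathbf D\gamma$, with true values $\beta=\gamma=\theta$. Its least squares coefficients are
$$\hat\beta_j=\hat\theta_j+\hat\theta_{j+p},\qquad \hat\gamma_j=\hat\theta_j-\hat\theta_{j+p}.$$
By the Gauss–Markov theorem, any linear unbiased estimator of one of these coefficients shows that it is estimable and bounds its conditional variance.

Fix a covered index $j$, and let $(\mathbf X_0,\mathbf Y_0)$ be the rows of type $0$. Except with probability $4/n+e^{-p}$, their number lies in $[n/4,3n/4]$ and $\mu(\mathcal E^c)\le\kappa/8$.

**Estimating $\beta_j$.** Apply (4) to $\mathbf X_0$. This gives
$$\mathbb P[|\hat\beta_j-\theta_j|>1/4]\le C_\kappa(1/p+\sigma^2/v).$$

**Estimating $\gamma_j$.** Let $I$ be the set of rows whose type is the piece containing $j$ and which satisfy $M_i\in\mathcal E$ and $D_{ij}^2\ge v/4$.

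Condition on the rows of type $0$, on the event above. Both $X_i$ and $\tilde X_i$ have law $\mu$, and $\mathcal E$ is convex. Hence each remaining row belongs to $I$ independently with probability at least $(\kappa/2-\kappa/4)/(2K)$. Except with probability $128K/(\kappa n)$,
$$|I|\ge\frac{\kappa n}{64K}\ge\frac{4p}{K}.$$

Now condition on the types, $\mathbf M$ and $|\mathbf D|$. The nonzero entries of $\mathbf D$ have independent uniform signs. The submatrix $\mathbf D_I$ has at most $2p/K$ nonzero columns.

Let $u$ be the residual of its $j$th column on the others, divided by the squared norm of that residual. By Lemma 13, except with probability $C_\kappa K/n$, this is well defined and
$$u^\top\mathbf D_I=e_j^\top,\qquad\|u\|^2\le\frac{1024K}{\kappa vn}. \tag{5}$$

For $i\in I$, let $b_i$ be the shortest solution of $\mathbf X_0^\top b_i=M_i$, so that $\|b_i\|\le1$. The estimator
$$\sum_{i\in I}u_i(Y_i-b_i^\top\mathbf Y_0)$$
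is unbiased for $\gamma_j$. Its conditional variance is $n\sigma^2(\|u\|^2+\|\sum_iu_ib_i\|^2)$.

Negating row $i$ of $\mathbf D$ negates $u_i$ alone and preserves the event (5). Averaging over such sign changes removes the cross terms, and leaves a variance of at most $2n\sigma^2\|u\|^2$. Therefore
$$\mathbb P[|\hat\gamma_j-\theta_j|>1/4]\le C_\kappa(K/p+K\sigma^2/v).$$

**The threshold.** We have
$$\big|\Delta_j-|\theta_j|\big|\le|\hat\theta_j-\theta_j|+|\hat\theta_{j+p}|=\max\{|\hat\beta_j-\theta_j|,|\hat\gamma_j-\theta_j|\}.$$
Let $b$ count the indices at which the left side exceeds $1/4$. Then $\mathbb Eb\le\epsilon p+C_\kappa K(1+p\sigma^2/v)$.

Suppose that $1+b\le q\|\theta\|_0/2$. Then at least $\|\theta\|_0/2$ statistics are at least $1/2$, and at most $b$ are at most $-1/2$. So every index with $\Delta_j\ge1/2$ is selected, and at most $b$ signals are missed. Markov's inequality gives
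$$1-\mathsf{PWR}\le\frac{3\,\mathbb E(1+b)}{q\alpha p}.\qquad∎$$

## Appendix C. Proof of Proposition 6

We may assume that the bound is finite. Let $\mathbb P$ be the law of the data. Let $\mathbb Q$ be the law obtained when the mean of $\mathbf Y$ is replaced by $(\mathbf X+\tilde{\mathbf X})\theta/2$. Swap invariance makes the differences $X_j-\tilde X_j$ orthogonal, so
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac1{8\sigma^2}\sum_j\theta_j^2\,\mathbb E(X_j-\tilde X_j)^2.$$

The law $\mathbb Q$ is invariant under every column swap. Under it, given $|\Delta|$, the nonzero statistics have independent uniform signs. Reveal them in decreasing order of modulus, and let $N_+$ and $N_-$ count the signs seen so far. Then
$$\Big(\frac2{1+q}\Big)^{N_+}\Big(\frac{2q}{1+q}\Big)^{N_-}$$
is a nonnegative martingale with mean one.

If $L\ge1$ indices are selected, then at the threshold $N_+=L$ and $N_-\le qL$. The martingale is then at least $e^{cL}$, where
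$$c=\log\frac2{1+q}+q\log\frac{2q}{1+q}>0.$$
Ville's inequality gives $\mathbb Q[e^{cL}\ge t]\le1/t$, and hence $\mathbb E_{\mathbb Q}e^{cL/2}\le2$. By the Donsker–Varadhan inequality,
$$\frac c2\,\mathbb E_{\mathbb P}L\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.\qquad∎$$

## Appendix D. Proofs in Section 6

*Proof of Theorem 7.* The labels are uniform on the solutions of (3), so their law is proportional to a product of edge indicators. Each $X_j$ determines its label. Given the other labels, each value of $U_j$ has exactly one compatible $W_j$. Thus $U_j$ is conditionally uniform and $\mathbb P[X_j'\ne X_j]=1-1/r$. Different values of $U_j$ give values of $X_j$ at least $\sqrt v$ apart. This proves the claims for $r=2$.

Let $\tilde X$ be a knockoff and $jk$ an edge. Replacing either or both of $X_j,X_k$ by their knockoffs preserves the law of $X$. So (3) holds almost surely for all four combinations. The alternating sum of these four equations is
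$$(U_j-\tilde U_j)(U_k-\tilde U_k)=0. \tag{6}$$
The same equations show that $U_j=\tilde U_j$ forces $W_j=\tilde W_j$. This proves part 1.

If $R$ is an independent set, the variables $X_j,X_j'$ for $j\in R$ are independent given $X_{R^c}$, and the two members of each pair have the same law. Replacing $X_R$ by $X_R'$ therefore gives a knockoff. For $a\in\mathrm{STAB}(G)$, choose $R$ at random, independently of $(X,X')$, with $\mathbb P[j\in R]=a_j$.

Conversely, suppose that the incidence design has a lazy CI knockoff with rates $a$. Part 1 gives $(1-1/r)a\in\mathrm{STAB}(G)$. Let $r\to\infty$. ∎

*Proof of Theorem 8.* Suppose that $\mathsf{ESD}(G,v)<\epsilon<1$. Then $K\le\epsilon(v\wedge p)$ independent sets cover all but $\epsilon p$ vertices. Apply Theorem 5 to the knockoffs that resample these sets. The resulting mechanism is a lazy CI knockoff, and
$$1-\mathsf{PWR}\le\frac{C_\kappa(2+\sigma^2)\epsilon}{q\alpha}.$$
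Taking $q=\sqrt\epsilon$ proves part 1.

For part 2, pass to a subsequence on which $\mathsf{ESD}>\epsilon$, for some $\epsilon\in(0,1)$. Put
$$m=v\wedge p,\qquad a_j=\mathbb P[\tilde X_j\ne X_j],\qquad L=\frac2\epsilon\log\frac2\epsilon.$$
We claim that $a_jm\le L$ for at least $\epsilon p/2$ indices. This is immediate if $\epsilon m<1$.

Otherwise, draw $K=\lfloor\epsilon m\rfloor\ge\epsilon m/2$ independent copies of $\{j:\tilde X_j\ne X_j\}$. Their union is $K$-colorable, so it misses more than $\epsilon p$ vertices. Thus $\sum_je^{-Ka_j}>\epsilon p$. At least $\epsilon p/2$ of these terms are at least $\epsilon/2$, which proves the claim.

Fix such an index $j$ and any $\theta$ with $\theta_j=1$. Compare the law of the data with its image under the $j$th column swap. Their design marginals agree, so their Hellinger affinity is
$$A=\Big(\mathbb E\,e^{-(X_j-\tilde X_j)^2/(8n\sigma^2)}\Big)^n\ge\Big(1-a_j\min\Big\{1,\frac{9v}{8n\sigma^2}\Big\}\Big)^n.$$
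For large $p$ this is at least $(1-L'/n)^n$, where $L'=L\max\{2\delta,9/(8\sigma^2)\}$.

The two error probabilities of any test between these laws sum to at least $A^2/2$. For the test $\{\Delta_j>0\}$, their sum is $\mathbb P[\Delta_j\le0]+\mathbb P[\Delta_j<0]$. Hence $j$ is missed with probability at least $A^2/4$. Averaging over the support gives
$$1-\mathsf{PWR}\ge\frac\epsilon8e^{-2L'}-o(1).\qquad∎$$

*Proof of Proposition 9.* By scaling, take $v=1$. Partition $\mathbb R$ into $r$ intervals of equal standard Gaussian mass, indexed by $U_j$. Split each interval into $r^{|\partial j|}$ Borel cells, indexed by $W_j$, over which the Gaussian integrals of $1$, $x$ and $x^2$ are equal. This is possible by Lyapunov's theorem that a finite-dimensional nonatomic vector measure has convex range.

Given the labels, draw the $X_j$ independently from the Gaussian restricted to their cells. The density is proportional to the standard Gaussian density times the edge indicators of (3).

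Each label is uniform, so $X_j$ is standard Gaussian. Given $X_{\neg j}$, its law is an equal mixture of one cell from each interval. This mixture has mean zero and variance one, proving part 1.

Let $m(u)$ be the Gaussian mean of interval $u$, and put $\eta_r=\mathbb E(X_j-m(U_j))^2$. Since the Gaussian quantile function is square integrable, $\eta_r\to0$. Given $U$, draw each $Z_j$ independently from the Gaussian restricted to interval $U_j$. Then $Z\sim\mathcal N(0,I)$ and $\mathbb E\|X-Z\|^2=2p\eta_r$, proving part 2 for large $r$.

The interval indices of $X_j$ and $X_j'$ are independent. So $(X_j,X_j')$ converges in law to an independent Gaussian pair, and the design is $(1,1/3)$-spread for large $r$.

By (6), $J=\{j:U_j\ne\tilde U_j\}$ is an independent set. The coordinates outside $J$ contribute at most $4p\eta_r\le1$ to $\mathbb E\|X-\tilde X\|^2$, for large $r$. For $t\ge0$, those in $J$ contribute at most
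$$2\,\mathbb E\sum_{j\in J}(X_j^2+\tilde X_j^2)\le4t\operatorname{ind}(G)+4p\,\mathbb E(Z_1^2-t)_+\le4t\operatorname{ind}(G)+8pe^{-t/2}.$$
Take $t=2\log(p/\operatorname{ind}(G))$. ∎

## Appendix E. Proof of Theorem 10

Since $G$ is triangle-free,
$$\mu(x)\propto\prod_j\psi_j(x_j)\prod_{jk\in E(G)}\psi_{jk}(x_j,x_k).$$
We may assume that all factors are positive. Otherwise add $\epsilon$ to each and let $\epsilon\to0$ along a subsequence on which all the laws of $(X,X',F_R)$ converge. These laws live on a fixed finite set, and both conclusions pass to the limit.

For $t>0$, put $u(t)=1-\min(t,1/t)$. Then $u(st)\le u(s)+u(t)$. For adjacent $j,k$ and a possible value $y$ of $X_j$, define
$$r_{jk}(y)=\frac{\psi_{jk}(y,x_k')\,\psi_{jk}(x_j,x_k)}{\psi_{jk}(y,x_k)\,\psi_{jk}(x_j,x_k')},\qquad t_{jk}=r_{jk}(x_j')=t_{kj}.$$

The alphabet size enters only through the following lemma. It shows that the interactions seen by $(X,X')$ are small in total, even when the factors are not.

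**Lemma 15.** Let $Q_j=\sum_{k\in\partial j}u(t_{jk})^2$, evaluated at $(X,X')$. Then $\mathbb Ee^{Q_j/34}\le N$.

*Proof.* Put
$$\varphi(t)=\frac{\sqrt{2(1+t)}}{1+\sqrt t}=\varphi(1/t).$$
We have
$$\varphi(t)^2=1+\Big(\frac{1-\sqrt t}{1+\sqrt t}\Big)^2\ge1+\frac{u(t)^2}{16}\ge e^{u(t)^2/17}.$$
It therefore suffices to bound $\mathbb E\prod_k\varphi(t_{jk})$.

Condition on $X$ outside $\{j\}\cup\partial j$, and let $\lambda$ be the conditional law of $X_j$. The set $\partial j$ is independent. So, given $X_j=x$, the variables $X_k,X_k'$ for $k\in\partial j$ are independent, and both members of pair $k$ have the same law $\lambda_k(\cdot\mid x)$.

Fix $x,y$ and set $L_k=\lambda_k(\cdot\mid y)/\lambda_k(\cdot\mid x)$. On the event $\{X_j=x,X_j'=y\}$ we have $t_{jk}=L_k(X_k')/L_k(X_k)$. By Bayes' formula,
$$\mu_j(y\mid X)\le\sqrt{\frac{\mu_j(y\mid X)}{\mu_j(x\mid X)}}=\sqrt{\frac{\lambda(y)}{\lambda(x)}}\prod_k\sqrt{L_k(X_k)}.$$

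Given $X_j=x$, the variables $L=L_k(X_k)$ and $L'=L_k(X_k')$ are exchangeable with mean one. Hence
$$\mathbb E\big[\sqrt L\,\varphi(L'/L)\big]=\mathbb E\Big[\frac{\sqrt L+\sqrt{L'}}2\,\varphi(L'/L)\Big]=\mathbb E\sqrt{\frac{L+L'}2}\le1.$$
Multiplying over $k$ and summing over $x,y$ gives
$$\mathbb E\prod_k\varphi(t_{jk})\le\sum_{x,y}\sqrt{\lambda(x)\lambda(y)}\le N.\qquad∎$$

**Step 1: expansions.** Fix $R$, and consider functions of $(x,x_R')$. A swap at $j\in R$ exchanges $x_j$ and $x_j'$.

An *expansion* of a positive function $\phi$ is a decomposition $\phi=\sum_{S\subset R}\phi_S$, in which $\phi_S\ge0$ is invariant under all swaps outside $S$. Its *cost* is the function $\sum_S|S|\phi_S/\phi$. Expansions can be multiplied, by assigning each product of terms to the union of their sets. The cost of a product is at most the sum of the costs.

Let
$$\pi=\mu(x)\prod_{j\in R}\mu_j(x_j'\mid x)$$
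be the law of $(X,X_R')$. Given an expansion of $\pi$, draw $F_R=S$ with probability $\pi_S/\pi$. On this event, $(X,X_R')$ has mass function $\pi_S$, which is invariant under swaps in $R\setminus S$. Thus $\tilde X$ is a knockoff, and $\mathbb E|F_R|$ is the expected cost.

**Step 2: factorization.** Put $g_j=\sqrt{\mu_j(x_j\mid x)\,\mu_j(x_j'\mid x)}$. Let $\bar\mu$ be the geometric mean of $\mu(x)$ over all swaps in $R$. Then
$$\pi=\bar\mu\prod_{jk\in E(G[R])}t_{jk}^{-1/4}\prod_{j\in R}g_j. \tag{7}$$

To check this, divide $\pi$ by $\prod_jg_j$, which leaves
$$\mu(x)\prod_{j\in R}\sqrt{\mu_j(x_j'\mid x)/\mu_j(x_j\mid x)}.$$
A factor of $\mu$ that meets $R$ in one vertex now appears as the geometric mean of its two values. An edge inside $R$ contributes $\sqrt{\psi_{jk}(x_j',x_k)\psi_{jk}(x_j,x_k')}$. This is $t_{jk}^{-1/4}$ times the geometric mean of its four values.

The factor $\bar\mu$ is invariant, so it has cost zero. For an edge factor, either swap inverts $t=t_{jk}$. Assign $\min(t,1/t)^{1/4}$ to $\emptyset$, and the remainder of $t^{-1/4}$ to $\{j,k\}$. The cost is at most $2u(t_{jk})$.

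**Step 3: expanding a vertex factor.** Fix $j\in R$, and put $\mathcal N=\partial j\cap R$ and $m=|\mathcal N|$. Unless stated otherwise, $k$ ranges over $\mathcal N$. Since $\sum_y\mu_j(y\mid x)=1$,
$$\frac1{g_j}=\sum_y\frac{\mu_j(y\mid x)}{g_j}=\sum_yb(y)\prod_k\rho_k(y,x_k),$$
where
$$\rho_k(y,z)=\frac{\psi_{jk}(y,z)}{\sqrt{\psi_{jk}(x_j,z)\,\psi_{jk}(x_j',z)}}$$
and $b(y)>0$ is invariant under all swaps.

Let $\rho_k^+(y)$ and $\rho_k^-(y)$ be the maximum and minimum over $z\in\{x_k,x_k'\}$. Define the invariant quantity $B=\sum_yb(y)\prod_k\rho_k^+(y)$. Suppressing the argument $y$, put for $S\subset\mathcal N$
$$A_S=\sum_yb\prod_{k\notin S}\rho_k^-\Big[\prod_{k\in S}(\rho_k^+-\rho_k^-)-\prod_{k\in S}(\rho_k(x_k)-\rho_k^-)\Big].$$
Each $A_S$ is nonnegative and invariant under swaps outside $S$. Their sum is $B-1/g_j$. Multiplying out the geometric series
$$g_j=\sum_{i\ge0}B^{-i-1}\Big(\sum_SA_S\Big)^i$$
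therefore gives an expansion of $g_j$.

Its cost $c_j$ is at most $m$. Bounding the size of a union by the sum of the sizes also gives $c_j\le g_j\sum_S|S|A_S$. Dropping the subtracted product in $A_S$ yields
$$c_j\le g_j\sum_yb\prod_k\rho_k^+\sum_k\Big(1-\frac{\rho_k^-}{\rho_k^+}\Big)=\sum_y\mu_j(y\mid x)\prod_k\max\{1,\hat r_k(y)\}\sum_ku(\hat r_k(y)), \tag{8}$$
where
$$\hat r_k(y)=\frac{\rho_k(y,x_k')}{\rho_k(y,x_k)}=\frac{r_{jk}(y)}{\sqrt{t_{jk}}}.$$

**Step 4: a pointwise bound.** Put
$$u_k(y)=u(r_{jk}(y)),\qquad \ell(y)=\sum_ku_k(y),\qquad \ell'=\ell(x_j').$$
Call $y$ *bad* if $u_k(y)>1/2$ for some $k\in\mathcal N$, and *good* otherwise. Define
$$w_y=\frac{\mu_j(y\mid x)}{\mu_j(x_j\mid x)},\qquad\bar w_y=w_y\prod_k\max\{1,r_{jk}(y)\}.$$
Let $Z$ and $\bar Z$ be their sums over $y$. Set $\nu(y)=\bar w_y/\bar Z$ and $\bar\ell=\sum_y\nu(y)\ell(y)$.

Suppose that $x_j'$ is good and $\nu(\text{bad})\le1/2$. We use the inequality $1-u\ge4^{-u}$ on $[0,1/2]$. It gives $\prod_k\max\{1,t_{jk}^{-1/2}\}\le2^{\ell'}$. Also $u(\hat r_k(y))\le u_k(y)+u_k(x_j')$. So (8) implies
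$$c_j\le2^{\ell'}\,\frac{\bar Z}{Z}\,(\bar\ell+\ell').$$

For good $y$ we have $w_y\ge4^{-\ell(y)}\bar w_y$. Jensen's inequality, for $\nu$ conditioned on the good values, gives $Z/\bar Z\ge\frac12\,16^{-\bar\ell}$. With the increasing convex function $f(s)=s\,32^s$, we conclude that $c_j\le4f(\ell')+4f(\bar\ell)$.

In the remaining cases, use $c_j\le m$. Thus, always,
$$c_j\le h(x_j')+2\sum_y\nu(y)h(y),\qquad h(y):=4f(\ell(y))+m\,\mathbf 1\{y\text{ bad}\}. \tag{9}$$

**Step 5: replacing $\nu$ by the law of $X_j'$.** Let $\mathcal G$ be generated by $X_{[p]\setminus\mathcal N}$ and the unordered pairs $\{X_k,X_k'\}$, $k\in\mathcal N$. Because $\mathcal N$ is an independent set, the orders of these pairs are independent and uniform given $\mathcal G$.

Up to a $\mathcal G$-measurable factor, $w_y$ equals $\prod_k\psi_{jk}(y,X_k)/\psi_{jk}(X_j,X_k)$, and $\bar w_y$ is its maximum over the orders. So $\bar w_y$, $u_k(y)$ and $h(y)$ are $\mathcal G$-measurable, and
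$$\mathbb E[w_y\mid\mathcal G]=\bar w_y\prod_k\big(1-u_k(y)/2\big)\ge2^{-\ell(y)}\bar w_y.$$
Since $Z\le\bar Z$,
$$\mathbb P[X_j'=y\mid\mathcal G]=\mathbb E[w_y/Z\mid\mathcal G]\ge2^{-\ell(y)}\nu(y).$$
With (9), this gives $\mathbb Ec_j\le3\,\mathbb E[2^{\ell'}h(X_j')]$.

Charge half of each edge cost to each endpoint, which adds at most $\ell'$ at $j$. The expected total charge at $j$ is at most
$$13\,\mathbb E\big[\ell'\,64^{\ell'}\big]+3\,\mathbb E\big[m\,2^{\ell'}\mathbf 1\{X_j'\text{ bad}\}\big]. \tag{10}$$

**Step 6: averaging over $R$.** Condition on $j\in R$ and on $(X,X')$. Each $k\in\partial j$ belongs to $\mathcal N$ independently with probability $a$. Write $u_k=u(t_{jk})$ and $z=a\sqrt{dQ_j}$. Then
$$a\sum_{k\in\partial j}u_k\le z,\qquad aQ_j\le z.$$
Using $64^u\le1+63u$ on $[0,1]$, we obtain
$$\mathbb E_R\big[\ell'64^{\ell'}\big]\le64ze^{63z}.$$
Using $2^u\le1+u$ and $\mathbf 1\{X_j'\text{ bad}\}\le4\sum_{k\in\mathcal N}u_k^2$, we obtain
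$$\mathbb E_R\big[m2^{\ell'}\mathbf 1\{X_j'\text{ bad}\}\big]\le4Q_j(2a+4a^2d)e^z\le8ze^{3z}.$$
So the average of (10) is at most $856\,\mathbb E[ze^{63z}]$.

Let $\gamma=a\sqrt{d\log N}$. If $\gamma>10^{-3}$, the theorem follows from $F_R\subset R$. Otherwise write $z=\gamma\sqrt{Q_j/\log N}$. Lemma 15 and Jensen's inequality give
$$\mathbb E\exp\Big(\frac{\log2}{34}\cdot\frac{Q_j}{\log N}\Big)\le2.$$
Hence $\mathbb E[ze^{63z}]\le C\gamma$. Multiplying by $\mathbb P[j\in R]=a$ and summing over $j$ gives $\mathbb E|F_R|\le Cap\gamma$. ∎

## Appendix F. Remaining proofs in Section 7

*Proof of Theorem 11.* Take $v=1$. Write the adjacency matrix as $A=\frac dp\mathbf 1\mathbf 1^\top+A_0$, with $\|A_0\|\le2\sqrt d$. Let $S=\sum_jX_j$.

Consider a configuration $x$ with sum $m\ge1$. It has $k=(p+m)/2$ positive coordinates. By Cauchy–Schwarz, the average of $(Ax)_j$ over these coordinates is at least
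$$\frac{dm}p-2\sqrt{dp/k}\ge\frac{dm}p-2\sqrt{2d}.$$
Flipping a positive coordinate $j$ multiplies the probability by $\exp(2(Ax)_j/\sqrt d)$. Each configuration with sum $m-2$ arises from $p-k+1\le k$ such flips. Summing over flips and applying Jensen's inequality gives
$$\mathbb P[S=m-2]\ge e^{2\sqrt d\,m/p-6}\,\mathbb P[S=m].$$

Put $m_0=5p/\sqrt d$. For $m\ge m_0$ the factor is at least $e^4$, so $\mathbb P[S=m]\le e^{-2(m-m_0)}$. Therefore
$$\mathbb Ee^S\le3e^{m_0}. \tag{11}$$

Let $J$ be the set changed by a knockoff. Given the unordered pairs $\{X_j,\tilde X_j\}$, the sum $S$ is its conditional mean plus $|J|$ independent uniform signs. Since $\mathbb ES=0$, Jensen's inequality gives
$$\log\mathbb Ee^S\ge\mathbb E|J|\,\log\cosh1.$$
With (11), this yields $\mathbb E|J|\le15p/\sqrt d$.

It remains to prove the spread. Let $h=AX/\sqrt d$, so that $\|h\|^2\le dS^2/p+4p$. By (11) and symmetry, $|S|\le8p/\sqrt d$ with probability at least $1/2$. On this event $\|h\|^2\le68p$, so at least half of the coordinates satisfy $|h_j|\le12$.

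By transitivity, $\mathbb P[|h_j|\le12]\ge1/4$ for every $j$. Hence
$$\mathbb P[X_j'\ne X_j]=\mathbb E\frac1{2\cosh^2h_j}\ge\frac1{8\cosh^212}=:\kappa_0.\qquad∎$$

*Proof of Corollary 12.* Let $s$ denote the minimum in the hypothesis. Since $d\le p$, we have $1\le s=o(v\wedge p)$.

Triangle-free graphs of degree at most $d$ have chromatic number $O(d/\log d)$, by Johansson's theorem; see [Mol19]. When $s=d/\log d$, apply Theorem 5 to the color classes.

Otherwise, put $K=\lceil\sqrt{s(v\wedge p)}\rceil$, and assign the vertices independently and uniformly to classes $R_1,\dots,R_K$. By Theorem 10, some assignment satisfies
$$\sum_c\mathbb E|F_{R_c}|\le Cps/K.$$
Let $V_c=\{j\in R_c:\mathbb P[j\in F_{R_c}]\le\kappa/2\}$. The hypotheses of Theorem 5 then hold with $\epsilon=2Cs/(\kappa K)$.

In both cases the bracket in Theorem 5 tends to zero. Letting $q\to0$ slowly gives consistency.

For the converse with $N=2$, combine Theorem 11 with (2). For $N=2^{d+1}$, use $d$-regular graphs of arbitrarily large girth with $\operatorname{ind}(G)\le Cp\log d/d$ [Bol81]. By Theorem 7, every knockoff of their incidence designs with $r=2$ satisfies $\|X-\tilde X\|^2\le9v\operatorname{ind}(G)$. Apply (2) again. ∎
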